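\documentclass[pra,onecolumn,nofootinbib]{revtex4-2}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{problem}{Problem}

\newcommand{\Oh}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\trace}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\kk}[1]{|#1\rangle\!\rangle}
\newcommand{\bb}[1]{\langle\!\langle #1|}

\begin{document}

\title{A short proof of Heisenberg-limited Hamiltonian learning\\ without short-time control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Protocols that learn a Hamiltonian at the Heisenberg limit usually interrupt its evolution at very short intervals. Shin, Lee, and Oh proved that this can be avoided for $m$-sparse Hamiltonians. They allow any minimum query duration $T$ at a cost exponential in $m$, and $T=\Theta(m^{-1/K})$ at a cost $m^{\Oh(K)}$. We give a short proof of both theorems. Its main step is a derivative estimate showing that the error of the current guess can be read off by subtracting the outcomes of two echo experiments, with query durations $T$ and $T+\tau$. A classical sine series supplies the initial guess. No short-time dynamics is emulated, so the proof needs no auxiliary Hamiltonian, product formula, or Baker--Campbell--Hausdorff expansion. It also gives more: for every constant $T$, accuracy $\varepsilon$ is reached in total evolution time $\tO(m^2/\varepsilon)$ with polynomial classical processing.
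\end{abstract}

\maketitle

\section{Introduction}

The Hamiltonian of a quantum device is seldom known exactly, and the most direct way to determine it is to let the device evolve and measure the result. In the usual formulation, $H$ is a combination of $m$ unknown Pauli operators, and a learner who can apply $e^{-iHt}$ must estimate every coefficient to accuracy $\varepsilon$. The best possible dependence of the total evolution time on $\varepsilon$ is the Heisenberg limit $1/\varepsilon$. Many protocols attain it~\cite{HTFS,BLMT,Hu,Abbas,SinhaTong}, but they use queries whose duration shrinks with $\varepsilon$ or with $1/m$.

Shin, Lee, and Oh~\cite{SLO} showed that the Heisenberg limit survives when every query must last at least a prescribed time $T$. Their proof rebuilds the missing short-time dynamics. Given a guess $G$, it learns a logarithm of $e^{iHT}e^{-iGT}$, simulates that logarithm, and inserts the result into a product formula for $e^{-i(H-G)t}$. The logarithm must be sparse enough to learn. For large $m$ this requires term-by-term bounds on the Baker--Campbell--Hausdorff (BCH) series, which lead to a quasi-polynomial cost at constant $T$. This raises a question:
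\begin{center}
\textit{Must the short-time dynamics be rebuilt in order to learn the Hamiltonian?}
\end{center}

\medskip
\noindent\textbf{Our contribution and technical overview.}
We show that it need not be, and obtain a short proof of both main theorems of Ref.~\cite{SLO}. Put $\Delta=H-G$ and consider the repeated echo
\begin{equation}\label{eq:echo}
E(s)=\bigl(e^{iGs}\,e^{-iH(T+s)}\,e^{iGT}\bigr)^{q},\qquad s\ge0,
\end{equation}
which uses only queries of duration $T+s$. This operator may be dense in the Pauli basis. Its derivative in $s$, however, is approximately $-iq\Delta$ as long as $s$ and $q(T+s)\Delta$ are small. Subtracting the Pauli coefficients of $E(0)$ from those of $E(\tau)$ therefore reveals $\Delta$, amplified by $q\tau$. The contribution of the first $T$ units of time cancels coefficient by coefficient, so its sparsity plays no role. Doubling $q$ in each round halves the error and gives the Heisenberg limit.

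The iteration needs an initial guess, with an accuracy independent of $\varepsilon$. We get it from an exact series that expresses the coefficients of $H$ through the evolution at a discrete set of times.

The only outside result we use, beyond textbook facts, is the classical-shadow bound of Huang, Kueng, and Preskill~\cite{HKP}. From Ref.~\cite{SLO} we keep the error-halving scheme, the powering of echoes, and the idea of dividing the evolution at time $T+t$ by that at time $T$. Appendix~\ref{app:related} gives the sources of the other ingredients.

\section{Problem setup and main results}

\noindent\textbf{Definitions.}
The letters $P,Q$ range over $\{I,X,Y,Z\}^{\otimes n}$. For an $n$-qubit operator $B$, write
\begin{equation}
B_P=2^{-n}\trace(PB),\qquad
\|B\|_{\ell_\infty}=\max_P|B_P|,\qquad
\|B\|_F^2=2^{-n}\trace(B^\dagger B)=\sum_P|B_P|^2 .
\end{equation}
The operator norm is $\|B\|_\infty$, and $\|B\|_F\le\|B\|_\infty$. Estimates indexed by Pauli operators are stored as lists of their nonzero entries.

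\medskip
\noindent\textbf{Hamiltonian and access model.}
The model is that of Ref.~\cite{SLO}. The Hamiltonian $H$ is traceless, has at most $m$ nonzero coefficients $H_P$, and satisfies $\|H\|_\infty\le1$. The learner knows $m$ and may apply $e^{-iHt}$ for any $t\ge T$, interleaved with known operations on the system and on ancillas. Neither inverse nor controlled evolution is available. The total evolution time $t_{\mathrm{tot}}$ is the sum of the query durations.

\begin{problem}[Hamiltonian learning with minimum evolution time $T$]\label{prob}
Given $T>0$ and $\varepsilon,\gamma\in(0,1)$, output $\widetilde H$ such that $\|H-\widetilde H\|_{\ell_\infty}<\varepsilon$ with probability at least $1-\gamma$, using only queries of duration at least $T$.
\end{problem}

\noindent\textbf{Main results.}
Set
\begin{equation}
\Gamma=(1+T)\min\{4^m,\,e^{4T}\}.
\end{equation}
The notation $\tO(g)$ hides factors polylogarithmic in $g$, $m$, $1/\varepsilon$, and $1/\gamma$. In particular, $\tO(4^m)$ absorbs powers of $m$, as it does in Ref.~\cite[Appendix~D]{SLO}.

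\begin{theorem}[Learning with any minimum evolution time]\label{thm:main}
For all $m\ge1$ and $T>0$, Problem~\ref{prob} can be solved with
\begin{equation}\label{eq:main}
t_{\mathrm{tot}}=\tO\!\left(\min\left\{(m+m^2T^2)\Bigl(\frac1\varepsilon+\Gamma\Bigr),\ \frac{\Gamma}{\varepsilon^2}\right\}\right).
\end{equation}
The number of queries and the classical running time are polynomial in $n$, $m$, $\Gamma$, $1/\varepsilon$, and $\log(1/\gamma)$.
\end{theorem}

The two theorems of Shin, Lee, and Oh follow by bounding $\Gamma$.

\begin{corollary}[Logarithmically sparse Hamiltonians; Theorem~1 of Ref.~\cite{SLO}]\label{cor:log}
For every fixed $T>0$, and uniformly over $T=\Omega(1)$, Problem~\ref{prob} can be solved with
\begin{equation}
t_{\mathrm{tot}}=\tO\bigl(\min\{4^mT^3/\varepsilon,\ 4^mT/\varepsilon^2\}\bigr).
\end{equation}
For fixed $T$ and $\gamma$ and for $m=\Oh(\log n)$, the number of queries and the classical running time are $\mathrm{poly}(n,1/\varepsilon)$.
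\end{corollary}

\begin{corollary}[Many-body Hamiltonians; strengthens Theorem~2 of Ref.~\cite{SLO}]\label{cor:many}
For $T=\Oh(1)$, Problem~\ref{prob} can be solved with
\begin{equation}\label{eq:constT}
t_{\mathrm{tot}}=\tO\bigl(\min\{m^2/\varepsilon,\ 1/\varepsilon^2\}\bigr),
\end{equation}
using polynomially many queries and polynomial classical time. In particular, if $T=\Theta(m^{-1/K})$ for an integer $K\ge1$, which may grow with $m$, then $t_{\mathrm{tot}}=\tO(\min\{m^{K+2}T/\varepsilon,\ m^KT/\varepsilon^2\})$.
\end{corollary}

Equation~\eqref{eq:constT} replaces the quasi-polynomial bound that Ref.~\cite{SLO} obtains at $K=\Theta(\log m)$. It also answers the question, left open there, of whether polynomial total evolution time suffices for an arbitrary constant $T$.

\section{Algorithm overview}\label{sec:overview}

The global phase of a queried unitary $U$ cannot be observed, so we work with the phase-invariant signal
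\begin{equation}
f_P(U)=\im\bigl(U_I\,\overline{U_P}\bigr).
\end{equation}
The algorithm has two stages, and each takes a fixed linear combination of measured signals. The coarse stage uses the signals of $e^{-iHt}$ at a sequence of times to estimate $H$. The refinement stage repeatedly uses the signals of $E(\tau)$ and $E(0)$ to estimate $H-G$.

Between rounds we apply soft thresholding~\cite{Donoho}. Let $\mathcal S_r$ replace each Pauli coefficient $x$ of a Hermitian operator by $\operatorname{sign}(x)\max\{|x|-r,0\}$. If $\|B-H\|_{\ell_\infty}\le\eta/2$, the triangle inequality shows that $G=\mathcal S_{\eta/2}(B)$ satisfies
\begin{equation}\label{eq:invariant}
\|H-G\|_{\ell_\infty}\le\eta
\qquad\text{and}\qquad
|G_P|\le|H_P|\quad\text{for all }P .
\end{equation}
We call such a $G$ an \emph{$\eta$-guess}. Its coefficients vanish wherever those of $H$ do. Hence it is traceless and $m$-sparse, and
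\begin{equation}\label{eq:guess}
\|G\|_F\le1,\qquad \|H-G\|_F\le\sqrt m\,\eta .
\end{equation}

\section{Long-time echoes of the residual Hamiltonian}\label{sec:echo}

We use three elementary inequalities. For unitaries $V,W$, Hermitian $B,C$, and $t\ge0$,
\begin{align}
\|VW-I\|_F&\le\|V-I\|_F+\|W-I\|_F,\label{eq:tri}\\
\|e^{-iBt}e^{iCt}-I\|_F&\le t\,\|B-C\|_F,\label{eq:duh}\\
|(VBW)_P-B_P|&\le\bigl(\|V-I\|_F+\|W-I\|_F\bigr)\|B\|_F .\label{eq:cs}
\end{align}
The first follows from $VW-I=V(W-I)+(V-I)$ and unitary invariance of the norm. The second holds because the $t$-derivative of $e^{-iBt}e^{iCt}$ has norm $\|B-C\|_F$. The third is the Cauchy--Schwarz inequality for $2^{-n}\trace[(WPV-P)B]$, with $WPV-P=(W-I)PV+P(V-I)$.

\begin{lemma}[Difference of two echoes]\label{lem:echo}
Let $H,G$ be traceless Hermitian operators, $\Delta=H-G$, $\tau>0$, and $q\ge1$ an integer. Define $E(s)$ by Eq.~\eqref{eq:echo}, and put $\sigma=q(T+\tau)\|\Delta\|_F+2\tau\|G\|_F$. Then, for every $P$,
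\begin{equation}
\left|\frac{f_P(E(\tau))-f_P(E(0))}{q\tau}-\Delta_P\right|\le3\sigma\|\Delta\|_F .
\end{equation}
\end{lemma}

\begin{proof}
For $0\le s\le\tau$, write $E=A^q$ with $A=e^{iGs}e^{-iH(T+s)}e^{iGT}$, and let a prime denote $d/ds$. Since $A'=-i\,e^{iGs}\Delta e^{-iGs}A$, the product rule gives
\begin{equation}
E'=-i\sum_{k=0}^{q-1}V_k\,\Delta\,W_k,\qquad V_k=A^ke^{iGs},\qquad W_k=e^{-iGs}A^{q-k}.
\end{equation}
The unitary $A$ is the conjugate of $e^{-iH(T+s)}e^{iG(T+s)}$ by $e^{iGs}$. So Eq.~\eqref{eq:duh} gives $\|A-I\|_F\le(T+\tau)\|\Delta\|_F$, and it also gives $\|e^{\pm iGs}-I\|_F\le\tau\|G\|_F$. By Eq.~\eqref{eq:tri},
\begin{equation}
\|V_k-I\|_F+\|W_k-I\|_F\le\sigma,\qquad |E_I-1|\le\|E-I\|_F\le\sigma .
\end{equation}
Equation~\eqref{eq:cs} now yields $|E'_P+iq\Delta_P|\le q\sigma\|\Delta\|_F$ for every $P$. Since $\Delta_I=0$, this includes $|E'_I|\le q\sigma\|\Delta\|_F$. The coefficients of a unitary have modulus at most $1$, so each of the three terms on the right of
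\begin{equation}
\bigl(E_I\overline{E_P}\bigr)'-iq\Delta_P
=E'_I\,\overline{E_P}+E_I\,\overline{(E'_P+iq\Delta_P)}+iq\,(E_I-1)\Delta_P
\end{equation}
has modulus at most $q\sigma\|\Delta\|_F$. Take imaginary parts, integrate over $[0,\tau]$, and divide by $q\tau$.
\end{proof}

\section{Coefficient extraction by pure-state tomography}\label{sec:tomo}

We first explain how signals are measured. Let $|\Phi\rangle$ consist of $n$ Bell pairs, and write $\kk{U}=(U\otimes I)|\Phi\rangle$. The states $\kk{P}$ form the Bell basis, and $\kk{U}=\sum_PU_P\kk{P}$. In this basis the Choi state $\rho_U=\kk{U}\bb{U}$ has entries $U_P\overline{U_Q}$. Thus $f_P(U)$ is the imaginary part of a single entry.

\begin{lemma}[Entrywise tomography]\label{lem:tomo}
Let $U$ be any $n$-qubit unitary and $\delta,\gamma\in(0,1)$. From $\Oh(\delta^{-2}\log\frac{2}{\delta\gamma})$ applications of $U$, one can estimate all entries of $\rho_U$ to accuracy $\delta$ with probability at least $1-\gamma$. Entries equal to zero are estimated as zero. The classical running time is $\mathrm{poly}(n,1/\delta,\log(1/\gamma))$.
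\end{lemma}

\begin{proof}
Measure $N=\lceil\delta^{-2}\ln\frac{2}{\delta^2\gamma}\rceil$ copies of $\kk{U}$ in the Bell basis, and let $\Lambda$ be the set of outcomes. Every $P\in\Lambda$ has $U_P\neq0$. At most $\delta^{-2}$ operators $P$ have $|U_P|>\delta$, and each is missed with probability at most $e^{-N\delta^2}$. So $\Lambda$ contains all of them, except with probability at most $\gamma/2$. Entries outside $\Lambda\times\Lambda$ then have modulus at most $\delta$, and we estimate them as zero.

The real and imaginary parts of the other entries are the expectations of the Hermitian parts of $\kk{Q}\bb{P}$ and $-i\kk{Q}\bb{P}$, for $P,Q\in\Lambda$. These are at most $2N^2$ observables $O$, each with $\trace(O^2)\le1$. Estimate them from fresh copies by classical shadows (Fact~\ref{fact:shadow}), with accuracy $\delta/2$ and failure probability $\gamma/2$. The estimator needs only products $\bb{P}\varphi\rangle\langle\varphi\kk{Q}$ for stabilizer states $\varphi$, which are computable in time $\mathrm{poly}(n)$.
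\end{proof}

The next lemma recovers $H$ from signals at times larger than any chosen $S$.

\begin{lemma}[Sampling formula]\label{lem:sampling}
For every $S\ge0$ there are explicit times $t_k$ and real weights $c_k$, indexed by odd $k\ge1$ and independent of $H$, such that $S<t_k\le S+k$, $|c_k|\le2e^{2S}/k^2$, and
\begin{equation}\label{eq:sampling}
H_P=\sum_{k\text{ odd}}c_k\,f_P\bigl(e^{-iHt_k}\bigr)\qquad\text{for every }P .
\end{equation}
\end{lemma}

\begin{proof}
Let $H$ have eigenvalues $\lambda_a\in[-1,1]$ and orthonormal eigenvectors $|a\rangle$. Then
\begin{equation}
f_P(e^{-iHt})=4^{-n}\sum_{a,b}\langle a|P|a\rangle\sin\bigl((\lambda_a-\lambda_b)t\bigr),
\qquad
H_P=4^{-n}\sum_{a,b}\langle a|P|a\rangle(\lambda_a-\lambda_b),
\end{equation}
where the second identity uses $\trace H=0$. It therefore suffices to have $\omega=\sum_kc_k\sin(\omega t_k)$ for $|\omega|\le2$. For $S=0$ this is the Fourier series of a triangle wave, with $t_k=k\pi/4$ and $c_k=(-1)^{(k-1)/2}\,16/(\pi k)^2$. Lemma~\ref{lem:sine} in Appendix~\ref{app:prelim} proves it for every $S$.
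\end{proof}

With $S=T$, every time in Eq.~\eqref{eq:sampling} can be queried, but the weights grow like $e^{2T}$. When $T$ is large compared with $m$, it is cheaper to take $S=0$ and compute the signals from two allowed times, following Ref.~\cite[Appendix~F]{SLO}.

\begin{lemma}[Signals at arbitrary times]\label{lem:quotient}
For any $t\ge0$ and $\delta,\gamma\in(0,1)$, all $f_P(e^{-iHt})$ can be estimated to accuracy $\delta$, with probability at least $1-\gamma$, from $\tO(4^m/\delta^2)$ queries of duration $T$ or $T+t$. The classical running time is $\mathrm{poly}(n,2^m,1/\delta,\log(1/\gamma))$.
\end{lemma}

\begin{proof}
Write $U=e^{-iHt}=VW^\dagger$, where $V=e^{-iH(T+t)}$ and $W=e^{-iHT}$. Then
\begin{equation}\label{eq:quotient}
U_I\overline{U_P}=\langle\!\langle W\kk{V}\,\bb{V}(P\otimes I)\kk{W}=\trace\bigl[\rho_V(P\otimes I)\rho_W\bigr].
\end{equation}
Both $V$ and $W$ are linear combinations of products of the Pauli terms of $H$. Up to phases there are at most $2^m$ such products, so $\rho_V$ and $\rho_W$ each have at most $4^m$ nonzero entries. Lemma~\ref{lem:tomo}, with accuracy $2^{-m}\delta/3$, therefore estimates each to within $\delta/3$ in the unnormalized Hilbert--Schmidt norm. Substitute the estimates into Eq.~\eqref{eq:quotient}. Pure states have Hilbert--Schmidt norm $1$, so by Cauchy--Schwarz the error is at most $\frac\delta3+\frac\delta3(1+\frac\delta3)\le\delta$. Each pair of nonzero estimated entries contributes to at most one $P$, which gives the running time.
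\end{proof}

\section{Full learning protocol and complexity}\label{sec:full}

We now prove Theorem~\ref{thm:main}. Divide the failure probability $\gamma$ equally among all calls to Lemma~\ref{lem:tomo}. This costs a logarithmic factor, and we may then assume that every call succeeds.

\medskip
\noindent\textbf{Large error regime: the coarse stage.}
The procedure $\textsc{Coarse}(\eta)$, for $\eta\in(0,1)$, evaluates Eq.~\eqref{eq:sampling}. Take $S=T$ if $e^{4T}\le4^m$, and $S=0$ otherwise. Put
\begin{equation}
\xi=\tfrac14\,\eta\,e^{-2S},\qquad L=\lceil1/\xi\rceil,\qquad \delta_k=\frac{k\,\xi}{1+\ln L}.
\end{equation}
For each odd $k\le L$, estimate all signals $f_P(e^{-iHt_k})$ to accuracy $\delta_k<1$. Use Lemma~\ref{lem:tomo} if $S=T$, and Lemma~\ref{lem:quotient} if $S=0$. Output the truncated sum. The error in each coefficient is at most
\begin{equation}
2e^{2S}\Bigl(\sum_{k\le L}\frac{\delta_k}{k^2}+\sum_{k>L}\frac1{k^2}\Bigr)<2e^{2S}(\xi+\xi)=\eta .
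\end{equation}
In both cases the queries for index $k$ have duration in $[T,T+k]$, and
\begin{equation}
\sum_{k\le L}\frac{T+k}{\delta_k^2}=\tO\!\left(\frac{(1+T)\,e^{4S}}{\eta^2}\right).
\end{equation}
Up to logarithms, this is the total evolution time when $S=T$. When $S=0$ it is multiplied by $4^m$. Thus $\textsc{Coarse}(\eta)$ costs $\tO(\Gamma/\eta^2)$.

\begin{algorithm}[t]
\caption{\textsc{Main}: Hamiltonian learning from differences of echoes}\label{alg:main}
\DontPrintSemicolon
\KwIn{Access to $e^{-iHt}$ for $t\ge T$; sparsity $m$; accuracy $\varepsilon$.}
\KwOut{An $m$-sparse $G$ with $\|H-G\|_{\ell_\infty}<\varepsilon$.}
Set $\tau=1/(100\sqrt m)$, $\ \eta_0=1/(50m(T+\tau))$, $\ \eta_j=2^{-j}\eta_0$, and $\delta=\tau\eta_0/16$\;
$G\gets\mathcal S_{\eta_0/2}\bigl(\textsc{Coarse}(\eta_0/2)\bigr)$\;
\For{$j=0,1,2,\dots$ \textup{as long as} $\eta_j\ge\varepsilon$}{
Let $E(s)=\bigl(e^{iGs}e^{-iH(T+s)}e^{iGT}\bigr)^{2^j}$\;
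For $s\in\{0,\tau\}$, obtain estimates $\widehat f_P(s)$ of all $f_P(E(s))$ to accuracy $\delta$ by Lemma~\ref{lem:tomo}\;
$G\gets\mathcal S_{\eta_j/4}\Bigl(G+\sum_P\frac{\widehat f_P(\tau)-\widehat f_P(0)}{2^j\tau}\,P\Bigr)$\;
}
\Return{$G$}\;
\end{algorithm}

\medskip
\noindent\textbf{Small error regime: the refinement stage.}
We claim that in Algorithm~\ref{alg:main}, $G$ is an $\eta_j$-guess after $j$ rounds. For $j=0$ this follows from the coarse stage, which applies because $\eta_0/2<1$. Suppose it holds for $j$. By Eq.~\eqref{eq:guess}, the parameter $\sigma$ of Lemma~\ref{lem:echo} with $q=2^j$ satisfies
\begin{equation}
\sigma\le(T+\tau)\sqrt m\,\eta_0+2\tau=\frac1{25\sqrt m}.
\end{equation}
The measured difference quotient therefore differs from $(H-G)_P$ by at most
\begin{equation}
3\sigma\sqrt m\,\eta_j+\frac{2\delta}{2^j\tau}\le\frac{3\eta_j}{25}+\frac{\eta_j}{8}<\frac{\eta_j}4 .
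\end{equation}
By Eq.~\eqref{eq:invariant}, thresholding at $\eta_j/4$ produces an $\eta_{j+1}$-guess. This proves the claim, so the output has error less than $\varepsilon$.

Round $j$ runs $\tO(\delta^{-2})$ experiments, each with $2^j$ queries of duration $T$ or $T+\tau$. The values $2^j$ that occur are at most $\eta_0/\varepsilon$, so they sum to at most $2\eta_0/\varepsilon$. The rounds together cost
\begin{equation}
\tO\!\left(\frac{(T+\tau)\,\eta_0}{\delta^2\,\varepsilon}\right)
=\tO\!\left(\frac{m\,(T+\tau)^2}{\tau^2\,\varepsilon}\right)
=\tO\!\left(\frac{m+m^2T^2}{\varepsilon}\right).
\end{equation}

\medskip
\noindent\textbf{Total complexity.}
Since $\eta_0^{-2}=\Theta(m+m^2T^2)$, the call to $\textsc{Coarse}(\eta_0/2)$ costs $\tO((m+m^2T^2)\Gamma)$. Algorithm~\ref{alg:main} thus attains the first bound in Eq.~\eqref{eq:main}, while $\textsc{Coarse}(\varepsilon)$ alone attains the second. We run whichever is cheaper. The query counts above are polynomial. The classical work consists of the calls to Lemmas~\ref{lem:tomo} and~\ref{lem:quotient} and of sums of the lists they return, and Lemma~\ref{lem:quotient} is used only when $4^m\le\Gamma$. This proves Theorem~\ref{thm:main}.\hfill$\square$

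\begin{proof}[Proof of Corollaries~\ref{cor:log} and~\ref{cor:many}]
If $T=\Omega(1)$, then $\Gamma=\Oh(4^mT)$. The two bounds in Eq.~\eqref{eq:main} are then $\tO(m^2T^2\cdot4^mT/\varepsilon)=\tO(4^mT^3/\varepsilon)$ and $\tO(4^mT/\varepsilon^2)$. For fixed $T$, the running-time claim follows from Theorem~\ref{thm:main}.

If $T=\Oh(1)$, then $\Gamma=\Oh(1)$ and $m+m^2T^2=\Oh(m^2)$, which gives Eq.~\eqref{eq:constT}. If moreover $T=\Theta(m^{-1/K})$, then $m^KT=\Omega(m^{K-1/K})=\Omega(1)$, and the last claim follows.
\end{proof}

\section{Discussion}

Heisenberg-limited learning under a minimum query duration does not require implementing $e^{-i(H-G)t}$. It is enough to measure how an echo changes with the query duration. As in Ref.~\cite{SLO}, we treat known operations as exact. Ours are Clifford circuits and evolutions under a known $m$-sparse $G$ with coefficients in $[-1,1]$, which standard simulation methods approximate efficiently without using the oracle.

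For $T=\Oh(m^{-1/2})$, Theorem~\ref{thm:main} gives $t_{\mathrm{tot}}=\tO(m/\varepsilon)$. This matches the bound that Refs.~\cite{Abbas,SinhaTong} obtain with unrestricted query durations.

Two limitations remain. First, the cost is exponential when $m$ and $T$ both grow. This factor enters only through the coarse stage, so an efficient $\mathrm{poly}(m,T)/\varepsilon$ algorithm would follow, up to logarithms, from any efficient way to reach the accuracy $\eta_0/2$. Second, the protocol needs ancillas and finely adjustable durations, as does that of Ref.~\cite{SLO}. We make no claim about a coarse common time step or about timing noise.

\appendix

\section{Related work}\label{app:related}

The closest work is Ref.~\cite{SLO}, which introduced Problem~\ref{prob}. Its large-error subroutine already compares the times $T$ and $T+t$, and it observes that the evolution lies in the span of the group generated by the Pauli terms. Lemma~\ref{lem:quotient} is a phase-invariant form of these two ideas. That comparison reconstructs both unitaries in full and operates at the standard quantum limit. What Lemma~\ref{lem:echo} adds is that the comparison can be made after amplification, and one coefficient at a time.

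Refining an estimate by cancelling it from the dynamics is the approach of Dutkiewicz, O'Brien, and Schuster~\cite{DOS} and of Bakshi, Liu, Moitra, and Tang~\cite{BLMT}. Haah, Kothari, O'Donnell, and Tang~\cite{HKOT} amplify a residual unitary by raising it to doubling powers. Lemma~\ref{lem:tomo} combines Bell sampling with classical shadows as Honjani and Heidari do~\cite{HH}, building on Ref.~\cite{ADE}.

Zhou and Gong~\cite{ZG} use the band-limited nature of the dynamics to recover derivatives at time zero. They learn any $H$ with $\|H\|_\infty\le1$ in total time $\tO(1/\varepsilon^2)$, without control or ancillas and with a time step of constant order. Our coarse stage rests on the same principle, with times moved beyond an arbitrary $T$. The case $S=0$ of Lemma~\ref{lem:sine} is the interpolation formula behind Bernstein's inequality, and the contour argument is classical~\cite{DS,Boas}. The function $\cos(2\sqrt{z^2-S^2})$ is the well-known analogue of a Chebyshev polynomial for two half-lines. We claim no novelty for that lemma.

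Shin and Tong~\cite{ShinTong} learn sparse Hamiltonians of constant locality to $\ell_2$ error $\varepsilon$ in total time $\tO(m/\varepsilon)$, using eigenphase perturbation theory, extrapolation, and compressed sensing. All their durations are multiples of one step of size $\widetilde\Theta(1)$, a property our protocol lacks. Their theorem does not cover nonlocal Hamiltonians or arbitrary $T$. Learning from a single long evolution time, under assumptions on the family of Hamiltonians, is studied in Ref.~\cite{CCH}.

\section{Preliminaries}\label{app:prelim}

\subsection{Classical shadows}

The following is Theorem~1 of Ref.~\cite{HKP}, together with the bound $3\trace(O^2)$ on the squared shadow norm for Clifford measurements proved there.

\begin{fact}[Huang, Kueng, and Preskill~\cite{HKP}]\label{fact:shadow}
Let $\rho$ be an $r$-qubit state, let $O_1,\dots,O_M$ be Hermitian with $\trace(O_i^2)\le1$, and let $\delta,\gamma\in(0,1)$. Measure $\Oh(\delta^{-2}\log(2M/\gamma))$ copies of $\rho$, each in an independent uniformly random Clifford basis. With probability at least $1-\gamma$, simultaneously for all $i$, a median of means of the values $(2^r+1)\langle\varphi|O_i|\varphi\rangle-\trace O_i$ over the observed stabilizer states $\varphi$ is within $\delta$ of $\trace(O_i\rho)$.
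\end{fact}

\subsection{A sine series with a gap}

\begin{lemma}\label{lem:sine}
Let $S\ge0$. For odd $k\ge1$, put
\begin{equation}
w_k=\frac{k\pi}4,\qquad t_k=\sqrt{S^2+w_k^2},\qquad c_k=(-1)^{(k-1)/2}\cosh(2S)\,\frac{w_k}{t_k^3}.
\end{equation}
Then $S<t_k\le S+k$, $|c_k|\le2e^{2S}/k^2$, and $\omega=\sum_{k\text{ odd}}c_k\sin(\omega t_k)$ for all $\omega\in[-2,2]$.
\end{lemma}

\begin{proof}
The bounds follow from $0<w_k\le t_k\le S+w_k$ and $16/\pi^2<2$. The function $D(z)=\cos(2\sqrt{z^2-S^2})$ is entire, because the cosine is even. It has $D(0)=\cosh(2S)$, and its zeros are the points $\pm t_k$, with $D'(t_k)=-2(-1)^{(k-1)/2}\,t_k/w_k$. Hence the odd meromorphic function
\begin{equation}
g(z)=\frac{\cosh(2S)\,\sin(\omega z)}{z^2D(z)}
\end{equation}
has residue $\omega$ at $0$, residue $-\frac12c_k\sin(\omega t_k)$ at each of $\pm t_k$, and no other poles.

It remains to show that the residues sum to zero. Integrate $g$ around the square with corners $(\pm1\pm i)N\pi/2$, for a large integer $N$. The identity $|\cos(x+iy)|^2=\cos^2x+\sinh^2y$ gives $|\cos2z|\ge\frac14e^{2|\im z|}$ on this contour. There one branch of $\sqrt{z^2-S^2}$ equals $z+\Oh(1/N)$, so $D(z)=\cos2z+\Oh(e^{2|\im z|}/N)$, with constants depending on $S$. Since $|\sin\omega z|\le e^{2|\im z|}$, we get $g(z)=\Oh(N^{-2})$ on a contour of length $\Oh(N)$. The integral tends to zero as $N\to\infty$.
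\end{proof}

\end{document}
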